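# ON THE LIMITS OF THE DISTANCE METHOD IN CLASSIFICATION: A COUNTEREXAMPLE, A SHARP SAMPLE SIZE BOUND, AND AN ENTROPY INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kinderman proved that a classification problem can be solved with finite samples if its alternatives are uniformly separated in a uniformly consistent distance. We determine how much this condition gives away.

First, the condition is not necessary. There is a problem on a countable set which is solved, with any preassigned positive error probability, by one observation from each of two populations, although no uniformly consistent distance separates its alternatives uniformly.

Second, we find the exact order of the loss on a set of $d$ points. Consider the problems which can be solved with error at most $1/4$ from $\ell$ observations on the population to be classified and $n\ge \ell$ on each alternative. Estimating the alternatives to within a quarter of their separation, in the most favorable distance, takes in the worst case
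$$\min\Big\{\ell d,\ \ell n\log\Big(1+\sqrt{d/(\ell n)}\Big)\Big\}$$
observations, up to absolute constants.

Third, on an arbitrary sample space, suppose one rule with sample sizes $(\ell,n)$ has error at most $1/4$ for all ordered pairs of distinct members of a family of $k$ distributions. Then a member can be identified from $O(\sqrt{\ell n\log k})$ observations, and this order is sharp for $\ell=n$. If $k\ge4$ and all Kullback–Leibler divergences in the family are at most $\kappa$, then $\ell n\ge \log k/(512\kappa^2)$. For normal means in a compact convex set, this removes a symmetry assumption and a logarithmic factor from a bound of Jia and Polyanskiy, with a change of constants.

## Introduction

In a classification problem, a population $\pi_0$ has the same distribution as one of two populations $\pi_1,\pi_2$, and samples are used to decide which. A natural method is to estimate the three distributions and compare the estimates in some distance. This paper asks whether that method is always available, and how many observations it can waste.

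W. Hoeffding and J. Wolfowitz [8] introduced uniformly consistent distances to distinguish two sets of distributions. A. Kinderman [12] applied them to classification. His Theorem 1.10 shows that finite samples suffice when the alternatives stay uniformly apart in such a distance. Uniform separation in total variation is necessary, but total variation is in general not uniformly consistent, so a gap remains. S. Das Gupta and Kinderman [4] continued the study with attention to sampling designs.

Later writers compared classification with estimation in particular models. B. Kelly, A. Wagner, T. Tularak and P. Viswanath [11] and D. Huang and S. Meyn [9] treated large alphabets on which no point has much more than the uniform mass. P. Gerber and Y. Polyanskiy [6] found the attainable sample sizes $(\ell,n)$ for several nonparametric classes at separation $\epsilon$. In their regular classes, the least attainable value of $\ell n\epsilon^2$ has the order of the sample size needed for estimation. They suggested that such relations between testing and estimation may be universal. The closest general result we know is that of Z. Jia and Polyanskiy [10]. They bound $\ell n$ from below in this way, up to a logarithm of the dimension, for normal means in a compact convex set invariant under sign changes of the coordinates. A quadratic relation of a different kind, between ordinary and tolerant tests of permutation invariant properties, is due to S. Chakraborty et al. [3].

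The present work has three parts. Chapter I shows that the converse of Kinderman's theorem is false. Chapter II contains the principal result, Theorem 2.3, which gives the worst-case cost of the distance method over all problems on a finite set, for $\ell\le n$. It assumes no convexity, symmetry or smoothness. Chapter III treats finite families on arbitrary sample spaces and derives a lower bound for $\ell n$ from entropy alone.

Several tools are borrowed. The symmetric matrices in our examples are those of R. Blom's key distribution scheme [2]. Building a distance from a class of tests goes back at least to Y. Yatracos [18], and we control our distance by the change of measure familiar from D. McAllester's bounds [14]. The telescoping of information in Chapter III is the "pinning" device of A. Montanari [15] and of P. Raghavendra and N. Tan [16].

# CHAPTER I

# Finite Classifiability Without a Distance

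## 1.1 Introduction and Summary.

If a uniformly consistent distance keeps all members of a family uniformly apart, then a bounded sample identifies the member from which it came. Classification asks only whether two samples came from the same member. Section 1.2 fixes the notation, and Section 1.3 exhibits a family for which the second task is easy and the first is impossible.

## 1.2 Definitions and Notations.

Let $\Omega$ be a nonempty set of ordered pairs $(G,H)$ of distributions. In the problem $C(\Omega)$, the populations $\pi_1,\pi_2$ have distributions $G,H$ for an unknown $(G,H)\in\Omega$, and $\pi_0$ has distribution $G$ or $H$. A rule $\varphi$ gives the probability of assigning $\pi_0$ to $\pi_2$. The problem is *finitely classifiable* if rules with fixed sample sizes can make the maximum error probability arbitrarily small. For a family $\mathcal F$, let $\Omega(\mathcal F)$ be the set of all ordered pairs of distinct members.

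**Definition 1.1.** For positive integers $\ell,n$, the problem $C(\Omega)$ is *$(\ell,n)$-classifiable* if some rule, based on $\ell$ observations from $\pi_0$ and $n$ from each of $\pi_1,\pi_2$, has both error probabilities at most $1/4$ throughout $\Omega$.

As in [8] and [12], a *distance* is a pseudometric whose domain contains the distributions under study and their empiric distributions. Write $F^{(m)}$ for the empiric distribution of $m$ observations from $F$. A distance $\delta$ is *uniformly consistent* in $\mathcal F$ if $\delta(F^{(m)},F)\to0$ in probability, uniformly over $F\in\mathcal F$. Put
$$\Delta(\delta,\Omega)=\inf_{(G,H)\in\Omega}\delta(G,H).$$

**Definition 1.2.** $m(\Omega)$ is the least $m$ for which some distance $\delta$ has $\Delta=\Delta(\delta,\Omega)>0$ and
$$\Pr[\delta(F^{(m)},F)\ge\Delta/4]\le 1/12$$
for every $F$ occurring in a pair of $\Omega$. If there is no such $m$, then $m(\Omega)=\infty$.

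With such a distance, all three empiric distributions are closer than $\Delta/4$ to their targets with probability at least $3/4$. The minimum distance rule is then correct. Thus $m(\Omega)$ is the sample size at which consistency guarantees error at most $1/4$, when the distance is chosen as well as possible.

**Definition 1.3.** For a countable family $\mathcal F$, $i(\mathcal F)$ is the least $m$ for which some estimator $T$, possibly randomized and based on $m$ observations, has $\Pr_F[T\ne F]\le1/12$ for all $F\in\mathcal F$.

At most one member of $\mathcal F$ is closer than $\Delta/4$ to a given empiric distribution. Taking that member as the estimate shows that
$$i(\mathcal F)\le m(\Omega(\mathcal F)).\tag{1.1}$$

Logarithms are natural unless a base is shown. We write $TV(P,Q)=\sup_A|P(A)-Q(A)|$, $K(P,Q)$ for the Kullback–Leibler divergence, and $I$ for mutual information. We use the chain rules, Pinsker's inequality $TV\le\sqrt{K/2}$, and Fano's inequality; see [5].

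## 1.3 A Counterexample.

Let $\mathbb F_q$ be the field with $q$ elements. For a symmetric $M\times M$ matrix $A$ over $\mathbb F_q$, let $F_A$ be the distribution of $(u,Au)$, where $u$ is uniform on $\mathbb F_q^M$. Call two points $(u,v)$ and $(u',v')$ *compatible* if they have the same dimension and $u'^{\top}v=u^{\top}v'$.

**Lemma 1.1.** Independent observations from $F_A$ and $F_{A'}$ are compatible with probability $1$ if $A=A'$, and with probability at most $2/q$ otherwise.

**Proof:** We may assume the matrices have the same order. By symmetry of $A'$, compatibility means $u'^{\top}(A-A')u=0$. If $A\ne A'$, then $(A-A')u=0$ with probability at most $1/q$. For every other $u$, the scalar $u'^{\top}(A-A')u$ is uniform on $\mathbb F_q$. □

**Lemma 1.2.** Let $\theta$ be uniform on $k$ values and let $U$ be independent of $\theta$. Suppose $W=W(\theta,U)$ takes at most $w(U)$ values as $\theta$ varies. Then an estimator based on $(U,W)$ equals $\theta$ with probability at most $E\min\{1,w(U)/k\}$.

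**Proof:** Include any randomization in $U$. Given $U$, the estimator has at most $w(U)$ possible values, so it is correct for at most $w(U)$ values of $\theta$. □

Kinderman states his theorem for a distance $\delta_3$ on distributions of triples. It is assumed uniformly consistent in the set of all $G\times G\times H$ and $H\times G\times H$ with $(G,H)\in\Omega$. It is tied to a distance $\delta_1$ on single distributions by his conditions A and B, which imply ([12], Lemma 1.4)
$$\delta_3(F_1\times F_2\times F_3,\ G_1\times G_2\times G_3)\ge\max_j\delta_1(F_j,G_j).\tag{1.2}$$
The sufficient condition is then $\Delta(\delta_1,\Omega)>0$. Part c) below treats this formulation.

**Theorem 1.1.** Let $q\ge3$ be a prime power, let $\mathcal F$ consist of the $F_A$ for symmetric matrices of all orders, and let $\Omega=\Omega(\mathcal F)$.

a) There is a rule using $n$ observations from each of $\pi_0,\pi_1$, and none from $\pi_2$, with error probabilities at most $(2/q)^n$. In particular, $C(\Omega)$ is finitely classifiable.

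b) Every distance $\delta$ uniformly consistent in $\mathcal F$ has $\Delta(\delta,\Omega)=0$.

c) If $\delta_3$ is uniformly consistent in the above set of triples and satisfies (1.2), then $\Delta(\delta_1,\Omega)=0$.

**Proof:** a) Pair the observations from $\pi_0$ with those from $\pi_1$. Assign $\pi_0$ to $\pi_1$ exactly when all $n$ pairs are compatible, and apply Lemma 1.1.

b) Let $A$ be uniform among the $q^{M(M+1)/2}$ symmetric matrices of order $M$. Given $u_1,\dots,u_m$, the list $Au_1,\dots,Au_m$ has at most $q^{Mm}$ values. By Lemma 1.2, any estimator based on $m$ observations is correct with probability at most
$$q^{Mm-M(M+1)/2}.\tag{1.3}$$
For fixed $m$ this tends to $0$ as $M\to\infty$. Hence $i(\mathcal F)=\infty$, and $m(\Omega)=\infty$ by (1.1). A uniformly consistent distance with $\Delta>0$ would make $m(\Omega)$ finite.

c) Suppose $\Delta(\delta_1,\Omega)>0$, and fix $H\in\mathcal F$. By (1.2), the distributions $G\times G\times H$ with $G\ne H$ are uniformly separated in $\delta_3$. For some fixed $m$, we can therefore identify $G$ from $m$ triples with probability at least $11/12$. These triples can be produced from $2m$ observations on $G$ and a randomization. This contradicts (1.3) with $2m$ in place of $m$. □

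**Remark.** The sample space is countable, so the example can be placed on the real line. If $\varphi$ is the rule in a) with $n=1$, then $|\int\varphi\,dP-\int\varphi\,dQ|$ is a uniformly consistent distance on distributions of triples, and it separates the two hypotheses by at least $1-2/q$. The criterion of Hoeffding and Wolfowitz therefore does apply. The loss occurs in passing from a distance between the hypotheses to a distance between the populations.

# CHAPTER II

# The Sample Size Required by the Best Distance

## 2.1 Introduction and Summary.

In this chapter the sample space $\mathcal X$ has $d\ge2$ points, and $1\le\ell\le n$. Put
$$N=\ell n,\qquad \psi=N\log\big(1+\sqrt{d/N}\big),\qquad \Psi=\min\{\ell d,\psi\}.$$
We show that the largest value of $m(\Omega)$ among $(\ell,n)$-classifiable problems has order $\Psi$. Section 2.2 obtains the lower bound by combining many copies of the preceding example. Section 2.3 obtains the upper bound by converting an arbitrary rule into a distance.

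## 2.2 Problems That Are Hard for Every Distance.

Fix $q=2^{16}$. Let $M,B$ be positive integers, let $0<p\le1$, and put $\sigma=q^{M(M+1)/2}$. A *word* is a list $\mathbf A=(A_1,\dots,A_B)$ of symmetric matrices of order $M$.

Choose a maximal set of words in which any two agree in at most $B/8$ places, and let $k$ be its size. At most $2^B\sigma^{7B/8}$ words agree with a given word in more than $B/8$ places. Since $\sigma\ge2^{16}$, maximality gives the Gilbert–Varshamov bound
$$k\ge 2^{-B}\sigma^{B/8}\ge\sigma^{B/16}\ge2.\tag{2.1}$$

To each chosen word associate a distribution as follows. With probability $1-p$ the observation is a blank. Otherwise it is $(b,u,A_bu)$, where the *label* $b$ and the vector $u$ are independent and uniform on $\{1,\dots,B\}$ and $\mathbb F_q^M$. Call the resulting family $\mathcal F(M,B,p)$. Its sample space has $1+Bq^{2M}$ points.

**Lemma 2.1.** Let $\mathcal F=\mathcal F(M,B,p)$.

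a) $i(\mathcal F)\ge BM/(320p)$.

b) $C(\Omega(\mathcal F))$ is $(\ell,n)$-classifiable if
$$\frac{B/p^2-1}{\ell n}+\frac{2(1-p)}{p\ell}\le\frac1{10}.\tag{2.2}$$

**Proof:** a) Choose the word uniformly and take $m$ observations, of which $S$ are not blank. Apply Lemma 1.2, with $U$ recording the blanks, the labels and the vectors $u$. The probability of correct identification is at most
$$E\min\{1,q^{MS}/k\}\le k^{-1/2}+\Pr\Big[S>\frac{\log_qk}{2M}\Big]\le 2^{-1/2}+\frac{64mp}{BM}.$$
Here we used $ES=mp$ and $\log_qk\ge BM^2/32$, from (2.1). Since $11/12-2^{-1/2}>1/5$, a) follows.

b) Look for an observation from $\pi_0$ and one from $\pi_1$ which are not blank and have the same label. If there is no such pair, assign $\pi_0$ to $\pi_1$. Otherwise take the first pair in the lexicographic order of its indices, and assign $\pi_0$ to $\pi_1$ exactly when that pair is compatible. This rule never errs when $\pi_0$ belongs with $\pi_1$.

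Suppose $\pi_0$ belongs with $\pi_2$. Given that a pair exists, its label is uniform, by symmetry, and its two vectors $u$ are independent, uniform, and independent of the label. The two words agree at that label with probability at most $1/8$. By Lemma 1.1, the error probability is at most
$$\Pr[J=0]+1/8+2/q,$$
where $J$ is the number of pairs.

Now $J$ is a sum of $\ell n$ indicators of mean $\tau=p^2/B$. Two indicators sharing one observation have covariance $p^3(1-p)/B^2$, and two sharing none are independent. By Chebyshev's inequality,
$$\Pr[J=0]\le\frac{\operatorname{Var}J}{(EJ)^2}=\frac{1-\tau}{\ell n\tau}+\frac{(\ell+n-2)(1-p)}{\ell np}.$$
Since $\ell\le n$, this is at most the left side of (2.2). The error probability is thus less than $1/4$. □

**Lemma 2.2.** For each $\ell$ there is a family $\mathcal F$ of two distributions on $\{0,1\}$ such that $C(\Omega(\mathcal F))$ is $(\ell,\ell)$-classifiable and $i(\mathcal F)>\ell$.

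**Proof:** Let $G(0)=1$ and $H(0)=8^{-1/\ell}$. Assign $\pi_0$ to $\pi_1$ when both or neither of their samples contain a $1$. The error probabilities are at most $2/8$.

An estimator as in Definition 1.3 must answer $G$ with probability at least $11/12$ on a sample of zeros. Its error under $H$ is therefore at least $(11/12)8^{-m/\ell}$, which exceeds $1/12$ if $m\le\ell$. □

**Theorem 2.1.** There is an absolute constant $c>0$ such that, for all $d\ge2$ and $1\le\ell\le n$, some finite family $\mathcal F$ on $d$ points has $C(\Omega(\mathcal F))$ $(\ell,n)$-classifiable and $i(\mathcal F)\ge c\Psi$.

**Proof:** At $n=\ell d$ we have $\psi=\ell^2d\log(1+1/\ell)\ge\ell d\log2$, and an example for this $n$ serves for every larger $n$. So assume $n\le\ell d$. Then $\psi\le\sqrt{Nd}\le\ell d$.

Put $c_0=4q^2$. If $d<c_0$, Lemma 2.2 suffices. Otherwise use $\mathcal F(M,B,p)$ with
$$B=\Big\lceil\frac{\min(N,d)}{c_0}\Big\rceil,\qquad p=\min\big\{1,40\sqrt{d/N}\big\},\qquad M=\Big\lfloor\frac{\log((d-1)/B)}{2\log q}\Big\rfloor .$$
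Since $B\le 2d/c_0$, we have $(d-1)/B\ge q^2$. Thus $M\ge1$ and $1+Bq^{2M}\le d$.

If $p=1$, the left side of (2.2) is $(B-1)/N\le1/c_0$. If $p<1$, then $B/(p^2N)\le1/1600$ and $p\ell=40\sqrt{\ell d/n}\ge40$. So (2.2) holds in both cases, and it remains to bound $BM/p$.

If $N\ge d$, then
$$\frac{BM}p\ge\frac{\sqrt{Nd}}{40c_0}\ge\frac{\psi}{40c_0}.$$
If $N<d$, then $p=1$ and $N/c_0\le B\le N$. Therefore
$$(d-1)/B\ge\max\{q^2,d/(2N)\}\ge1+\sqrt{d/N}.$$
Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $BM\ge\psi/(4c_0\log q)$. Lemma 2.1 completes the proof. □

## 2.3 Construction of a Distance from a Rule.

We shall compare two distributions by the largest difference they make to the rule when used for $\pi_0$. To obtain the exact order, only alternatives near the two distributions are allowed in this comparison. Nearness is measured by an auxiliary distance. For an integer $m\ge\ell$ and a constant $L\ge1$, let
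$$\lambda(P,Q)=\Big[\frac{m^2}{Ld}\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^4\Big]^{1/4}.$$

**Lemma 2.3.** For every distribution $P$ on $\mathcal X$:

a) $E\lambda(P^{(m)},P)\le(4/L)^{1/4}$;

b) there is a distribution $R$ such that $K(G,R)\le130L\log(1+d/m)$ whenever $\lambda(G,P)\le2$.

**Proof:** a) Write $p=P(x)$ and $\hat p=P^{(m)}(x)$. If $p\le1/m$, then $E(\sqrt{\hat p}-\sqrt p)^4\le E(\hat p-p)^2\le m^{-2}$. If $p>1/m$, then
$$E(\sqrt{\hat p}-\sqrt p)^4\le\frac{E(\hat p-p)^4}{p^2}\le\frac{3m^2p^2+mp}{m^4p^2}\le\frac4{m^2}.$$
Sum over $x$ and apply Jensen's inequality.

b) Put $\tilde P(x)=P(x)+1/m$, $R=\tilde P/(1+d/m)$ and $u=\sqrt G-\sqrt P$. By assumption $\sum u^4\le16Ld/m^2$, so $\sum u^2\le4\sqrt L\,d/m$ by the Cauchy–Schwarz inequality. Since $(G-P)^2\le2u^4+8u^2P$,
$$\sum\frac{(G-P)^2}{\tilde P}\le2m\sum u^4+8\sum u^2\le\frac{64Ld}m.$$
Also $(G-\tilde P)^2\le2(G-P)^2+2/m^2$. Hence
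$$\sum\frac{G^2}{\tilde P}=1-\frac dm+\sum\frac{(G-\tilde P)^2}{\tilde P}\le1+\frac{129Ld}m\le\Big(1+\frac dm\Big)^{129L}.$$
The result follows from $K(G,R)\le\log\sum G^2/R$. □

Part a) of the next lemma is a relative of Stam's bound for sampling with and without replacement [17]. Part b) rests on Hoeffding's treatment of U-statistics [7].

**Lemma 2.4.** Let $g:\mathcal X^\ell\to[0,1]$ and $V=\int g\,d(P^{(m)})^\ell$. Then:

a) $|EV-\int g\,dP^\ell|\le\min\{\ell^2,\ell\sqrt d\}/(2m)$;

b) $E\exp\{t(V-EV)\}\le\exp\{\ell t^2/(4m)\}$ for all real $t$.

**Proof:** Let $Z_1,\dots,Z_m$ be the sample, and let $J_1,\dots,J_\ell$ be independent uniform indices in $\{1,\dots,m\}$. Then $V$ is the conditional mean of $g(Z_{J_1},\dots,Z_{J_\ell})$ given the sample.

a) Let $P^*$ be the distribution of $(Z_{J_1},\dots,Z_{J_\ell})$. Given that the indices are distinct, this vector has distribution $P^\ell$. Thus $TV(P^*,P^\ell)\le\ell^2/(2m)$.

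Next condition on the first $j$ indices and the observations they select. The next selected observation has distribution
$$P'=P+\frac1m\sum_i(\mathbf 1_{Z_i}-P),$$
where $\mathbf 1_z$ is the point mass at $z$ and the sum is over the distinct indices already drawn. Given the indices, the summands are independent and centered. Hence
$$EK(P',P)\le E\sum_{x:P(x)>0}\frac{(P'(x)-P(x))^2}{P(x)}\le\frac{jd}{m^2}.$$
The chain rule and the convexity of $K$ give $K(P^*,P^\ell)\le\ell^2d/(2m^2)$. By Pinsker's inequality, $TV(P^*,P^\ell)\le\ell\sqrt d/(2m)$.

b) Grouping index vectors by their pattern of equalities writes $V$ as a convex combination of U-statistics of orders $j\le\ell$, with kernels in $[0,1]$. Each of these is an average, over permutations of the sample, of means of $\lfloor m/j\rfloor$ independent variables in $[0,1]$. Such a mean, once centered, has moment generating function at most
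$$\exp\{t^2/(8\lfloor m/j\rfloor)\}\le\exp\{\ell t^2/(4m)\}.$$
By convexity of the exponential, the same bound holds for $V-EV$. □

**Theorem 2.2.** There is an absolute constant $C$ with the following property. Let $C(\Omega)$ be an $(\ell,n)$-classifiable problem on $d$ points, with $\ell\le n$. Then there are an integer $m\le C\Psi$ and a distance $\delta$, uniformly consistent in the set of all distributions on $\mathcal X$, such that $\Delta(\delta,\Omega)\ge1$ and
$$\Pr[\delta(P^{(m)},P)\ge1/4]\le1/12\quad\text{for every }P.\tag{2.3}$$

**Proof:** Let $\varphi$ be the rule. For arbitrary distributions $P,G,H$, put
$$f_{G,H}(P)=\int\varphi\,d(P^\ell\times G^n\times H^n).$$
Then
$$f_{G,H}(H)-f_{G,H}(G)\ge1/2\quad\text{for }(G,H)\in\Omega.\tag{2.4}$$
We give one distance for each term in the definition of $\Psi$.

*The term $\ell d$.* Let $h(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$. For $(G,H)\in\Omega$, (2.4) and the usual bound of total variation by the affinity give
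$$1/4\le TV(G^\ell,H^\ell)^2\le1-\big(1-h(G,H)^2/2\big)^{2\ell}\le\ell\,h(G,H)^2.$$
Thus $\delta=2\sqrt\ell\,h$ has $\Delta\ge1$. Since $Eh(P^{(m)},P)^2\le d/m$, it is uniformly consistent, and (2.3) holds with $m=768\ell d$.

*The term $\psi$.* Let $m=\lceil C_1\psi\rceil$, where $L\ge1$ and $C_1\ge2$ will be chosen below. Note that
$$\psi\ge(\log2)\min\{N,\sqrt{Nd}\}\ge(\log2)\min\{\ell^2,\ell\sqrt d\}\ge\ell\log2.\tag{2.5}$$
In particular $m\ge\ell$. Define
$$w_{G,H}(P)=\min\big\{1,\ [2-\max(\lambda(P,G),\lambda(P,H))]^+\big\}$$
and
$$\delta(P,Q)=\lambda(P,Q)+2\sup_{G,H}\big|w_{G,H}(P)f_{G,H}(P)-w_{G,H}(Q)f_{G,H}(Q)\big|.$$
This is a distance. Let $(G,H)\in\Omega$. If $\lambda(G,H)\ge1$, then $\delta(G,H)\ge1$. Otherwise $w_{G,H}(G)=w_{G,H}(H)=1$, and (2.4) gives the same conclusion.

Each $w_{G,H}$ is 1-Lipschitz for $\lambda$, and both $w_{G,H}$ and $f_{G,H}$ take values in $[0,1]$. Therefore
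$$\delta(P,Q)\le3\lambda(P,Q)+2\sup_{G,H\in\mathcal B(P)}|f_{G,H}(P)-f_{G,H}(Q)|,\tag{2.6}$$
where $\mathcal B(P)=\{G:\lambda(G,P)\le2\}$. The supremum is at most $\ell\,TV(P,Q)$. Since $\mathcal X$ is finite, $\delta$ is uniformly consistent.

Now fix $P$ and take $R$ from Lemma 2.3. For $y\in\mathcal X^{2n}$ let
$$V_y=\int\varphi(x,y)\,d(P^{(m)})^\ell(x),\qquad D_y=V_y-EV_y.$$
If $G,H\in\mathcal B(P)$, then $\nu=G^n\times H^n$ satisfies
$$K(\nu,R^{2n})\le\beta:=260Ln\log(1+d/m).$$
For $t>0$, Jensen's inequality gives
$$t\int|D_y|\,d\nu(y)\le\beta+\log\int e^{t|D_y|}\,dR^{2n}(y).$$
The right side does not depend on $G,H$. Take the supremum, then expectations, and use Lemma 2.4 b) with $e^{|z|}\le e^z+e^{-z}$. We obtain
$$E\sup_{G,H\in\mathcal B(P)}\int|D_y|\,d\nu(y)\le\inf_{t>0}\Big\{\frac{\beta+\log2}t+\frac{\ell t}{4m}\Big\}=\sqrt{\frac{\ell(\beta+\log2)}m}.$$
Together with (2.6), Lemma 2.3 a) and Lemma 2.4 a), this yields
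$$E\delta(P^{(m)},P)\le3\Big(\frac4L\Big)^{1/4}+\frac{\min\{\ell^2,\ell\sqrt d\}}m+2\sqrt{\frac{260LN\log(1+d/m)+\ell\log2}m}.$$

Put $s=\sqrt{d/N}$. Since $m\ge\psi$ and $\log(1+s)\ge s/(1+s)$, we have $d/m\le s(1+s)$. Hence $N\log(1+d/m)\le2\psi$. Using (2.5) as well,
$$E\delta(P^{(m)},P)\le3(4/L)^{1/4}+2/C_1+2\sqrt{(520L+1)/C_1}.$$
Choose first $L$ and then $C_1$ so that the right side is at most $1/48$. Markov's inequality gives (2.3), and $m\le(C_1+2)\psi$ by (2.5). □

**Corollary.** Let $\mathcal F$ be any family on $d$ points, $\rho$ any distance on $\mathcal F$, and $\epsilon>0$. Suppose the problem formed by the pairs with $\rho(G,H)\ge\epsilon$ is $(\ell,n)$-classifiable, with $\ell\le n$. Then some estimator $T$ based on at most $C\Psi$ observations has $\Pr_F[\rho(T,F)<\epsilon]\ge11/12$ for all $F\in\mathcal F$.

**Proof:** Choose $T\in\mathcal F$ with $\delta(T,F^{(m)})<1/4$ whenever possible. With probability at least $11/12$ we have $\delta(T,F)<1/2$, and then $(T,F)\notin\Omega$. □

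## 2.4 The Exact Order.

Theorems 2.1 and 2.2, with (1.1), give the principal result.

**Theorem 2.3.** There are absolute constants $0<c<C$ such that, for all $d\ge2$ and $1\le\ell\le n$,
$$c\Psi\le\sup_\Omega m(\Omega)\le C\Psi,\qquad \Psi=\min\Big\{\ell d,\ \ell n\log\Big(1+\sqrt{d/(\ell n)}\Big)\Big\},$$
where the supremum is over all $(\ell,n)$-classifiable problems on $d$ points.

## 2.5 Discussion.

With equal sample sizes, the case mainly considered in [12], the order is
$$n^2\log(ed/n^2)\quad\text{if }n^2\le d,\qquad\qquad n\sqrt d\quad\text{if }n^2\ge d.$$
The second order already occurs for the bounded discrete class in [6]. Theorem 2.2 shows that no problem is worse. In the first range the logarithm is unavoidable, so no bound in terms of $n$ alone is possible.

The lower bound holds for every estimator, so replacing the empiric distribution by a better estimate does not help. It concerns the sample size needed to estimate the alternatives to within a fraction of their separation. It does not assert that a rule comparing empiric distances must fail at smaller sample sizes, since such a rule can succeed while its estimates are still poor.

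# CHAPTER III

# An Entropy Inequality for Arbitrary Sample Spaces

## 3.1 Introduction and Summary.

We now drop the restrictions that the sample space be finite and that $\ell\le n$. Section 3.2 applies a classification rule to two independent draws from a posterior distribution. At a suitable sample size, the success of the rule forces the draws to coincide with high probability. Section 3.3 deduces bounds for identification and for classification, and Section 3.4 treats normal means.

## 3.2 Two Draws from the Posterior.

Let $\mathcal F=\{F_1,\dots,F_k\}$ consist of $k\ge2$ distinct distributions. Give $\theta\in\{1,\dots,k\}$ a prior distribution. Given $\theta$, let $Z_1,Z_2,\dots$ be independent with distribution $F_\theta$, and write $Z^t=(Z_1,\dots,Z_t)$. Let $X$ and $Y$ be further samples from $F_\theta$, of sizes $\ell$ and $n$. For $t\ge0$ put
$$a_t=I(\theta;Z_{t+1}\mid Z^t),\qquad b_t=I(X;Y\mid Z^t).$$

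**Lemma 3.1.** The sequence $a_t$ is nonincreasing, and $\sum_t a_t\le\log k$. For all integers $r\ge0$ and $m\ge1$, some $t$ with $r\le t<r+m$ has $b_t\le\ell na_r/m$.

**Proof:** The partial sums of the $a_t$ are $I(\theta;Z^t)\le\log k$. The samples are independent given $\theta$, so expanding $I(X;\theta,Y\mid Z^t)$ in two ways gives
$$b_t=I(\theta;X\mid Z^t)-I(\theta;X\mid Z^t,Y)=\sum_{i=0}^{\ell-1}(a_{t+i}-a_{t+n+i}).$$
The case $\ell=n=1$ shows that $a_t\ge a_{t+1}$. In general,
$$\sum_{t=r}^{r+m-1}b_t=\sum_{i=0}^{\ell-1}\sum_{j=0}^{n-1}(a_{r+i+j}-a_{r+m+i+j})\le\ell na_r.\qquad\square$$

**Lemma 3.2.** Suppose $C(\Omega(\mathcal F))$ is $(\ell,n)$-classifiable. Given $Z^t$, draw $\theta'$ from the posterior distribution, independently of $\theta$. Then $\Pr[\theta'\ne\theta]\le\sqrt{8b_t}$.

**Proof:** Let $X',Y'$ be fresh samples of sizes $\ell,n$ from $F_{\theta'}$, and let $\varphi$ be the rule. Given $(\theta,\theta')$, the mean of $\varphi(X',Y,Y')-\varphi(X,Y,Y')$ is at least $1/2$ if $\theta\ne\theta'$, and is $0$ otherwise. Thus
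$$\tfrac12\Pr[\theta'\ne\theta]\le E\varphi(X',Y,Y')-E\varphi(X,Y,Y').\tag{3.1}$$

Let $Q$ be the joint distribution of $Z^t$ and three blocks of sizes $\ell,n,n$ which, given $Z^t$, are independent and have their posterior predictive distributions. Given $Z^t$, the pairs $(X,Y)$ and $(X',Y')$ are independent and identically distributed. Hence the distributions of $(Z^t,X,Y,Y')$ and $(Z^t,X',Y,Y')$ each have divergence exactly $b_t$ from $Q$. By Pinsker's inequality, the right side of (3.1) is at most $2\sqrt{b_t/2}$. □

## 3.3 Bounds for Identification and Classification.

Repeating pairwise tests and using a union bound identifies a member of $\mathcal F$ from $O(\ell\log k)$ observations. With equal sample sizes, the existence of a single classification rule reduces $\log k$ to its square root.

**Theorem 3.1.**

a) If $\mathcal F$ has $k\ge2$ members and $C(\Omega(\mathcal F))$ is $(\ell,n)$-classifiable, then $i(\mathcal F)\le75\sqrt{\ell n\log k}$.

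b) There is an absolute constant $c>0$ such that, for all $n\ge1$ and $k\ge2$, some family $\mathcal F$ with at most $k$ members has $C(\Omega(\mathcal F))$ $(n,n)$-classifiable and $i(\mathcal F)\ge cn\sqrt{\log k}$.

**Proof:** a) Let $m=\lceil36\sqrt{\ell n\log k}\rceil$. For any prior, Lemma 3.1 gives $a_m\le(\log k)/m$, and then some $t<2m$ with $b_t\le36^{-2}$. By Lemma 3.2, the randomized estimator $\theta'$ has average error at most $\sqrt8/36<1/12$.

So every prior has Bayes risk at most $\sqrt8/36$ with $2m$ observations. The risk vectors of randomized estimators form a convex subset of $[0,1]^k$. By the minimax theorem, one of them has all coordinates below $1/12$. Finally, $2m\le75\sqrt{\ell n\log k}$.

b) Let $q=2^{16}$. If $k<q$, use Lemma 2.2. Otherwise use $\mathcal F(M,1,p)$ with $M=\lfloor\sqrt{\log_qk}\rfloor$ and $p=\min\{1,40/n\}$. This family has at most $q^{M^2}\le k$ members and satisfies (2.2) with $\ell=n$. Lemma 2.1 gives $i(\mathcal F)\ge Mn/12800$. □

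**Theorem 3.2.** Let $F_1,\dots,F_k$ be distinct, with $k\ge4$ and $K(F_i,F_j)\le\kappa<\infty$ for all $i,j$. If $\Omega$ contains all pairs $(F_i,F_j)$ with $i\ne j$, and $C(\Omega)$ is $(\ell,n)$-classifiable, then
$$\ell n\ge\frac{\log k}{512\,\kappa^2}.$$

**Proof:** Use the uniform prior. By convexity of $K$, we have $a_0\le\kappa$. Apply Lemma 3.1 with $r=0$ and $m=\lceil(\log k)/(4\kappa)\rceil$. There is a $t<(\log k)/(4\kappa)$ with $b_t\le4\ell n\kappa^2/\log k$. Since $I(\theta;Z^t)\le t\kappa$, Fano's inequality gives
$$\Pr[\theta'\ne\theta]\ge1-\frac{t\kappa+\log2}{\log k}\ge\frac14.$$
By Lemma 3.2, $1/16\le8b_t\le32\ell n\kappa^2/\log k$. □

Thus a packing with bounded divergences, of the kind used in Fano's method for estimation, also gives a lower bound for classification.

## 3.4 The Normal Case.

Let $\Gamma\subset\mathbb R^D$, and let $\Omega_\epsilon$ consist of the pairs $(N(\mu,I_D),N(\mu',I_D))$ with $\mu,\mu'\in\Gamma$ and $|\mu-\mu'|\ge\epsilon$. Let $e(r)$ be the least positive sample size at which some estimator has $E|\hat\mu-\mu|^2\le r^2$ throughout $\Gamma$.

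Jia and Polyanskiy ([10], Theorem 4.1) show that $(\ell,n)$-classifiability implies
$$\ell n\ge\frac{e(\sqrt2\,\epsilon)-1}{3072\,\epsilon^2\log(4D)}$$
when $\Gamma$ is compact, convex and invariant under sign changes of the coordinates. We remove the invariance and the dependence on $D$, at the price of accuracy $6\epsilon$ in place of $\sqrt2\,\epsilon$ and a larger numerical constant.

**Theorem 3.3.** If $\Gamma$ is compact and convex and $C(\Omega_\epsilon)$ is $(\ell,n)$-classifiable, then
$$\ell n\ge2^{-21}\,\frac{e(6\epsilon)-1}{\epsilon^2}.$$

**Proof:** If $\Gamma$ has diameter less than $3\epsilon$, then $e(6\epsilon)=1$. Otherwise let $k$ be the largest size of a subset of $\Gamma$ with all mutual distances in $[\epsilon,4\epsilon]$. Points on a segment show that $k\ge4$. Theorem 3.2 with $\kappa=8\epsilon^2$ gives
$$\log k\le2^{15}\ell n\epsilon^4.\tag{3.2}$$

The rest is the net argument of Le Cam [13] and Birgé [1]. For $r\ge\epsilon$, a subset of $\Gamma$ with mutual distances in $[r,4r]$ has at most $k$ points, since it can be contracted toward a point of $\Gamma$. So the part of $\Gamma$ in any ball of radius $2r$ is covered by $k$ balls of radius $r$. Let $S$ be a maximal $\epsilon$-separated subset of $\Gamma$. A ball of radius $2\epsilon$ contains at most $k$ points of $S$. By induction, a ball of radius $2^{j+1}\epsilon$ contains at most $k^{j+1}$.

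Take $m=\lceil64(\log k)/\epsilon^2\rceil$ observations with mean $\bar Z$, and let $\hat\mu$ be a point of $S$ nearest to $\bar Z$. Choose $s_0\in S$ with $|s_0-\mu|\le\epsilon$. If $\hat\mu=s$ and $|s-s_0|\ge4\epsilon$, then the component of $\bar Z-\mu$ in the direction of $s-s_0$ is at least
$$|s-s_0|/2-\epsilon\ge|s-s_0|/4.$$
This has probability at most $\exp(-m|s-s_0|^2/32)$. Hence, for $j\ge2$,
$$\Pr\big[2^j\epsilon\le|\hat\mu-s_0|<2^{j+1}\epsilon\big]\le k^{\,j+1-2\cdot4^j}\le4^{-4^j}.$$
Summing over $j$ gives $E|\hat\mu-s_0|^2\le17\epsilon^2$, and so $E|\hat\mu-\mu|^2\le36\epsilon^2$. Therefore $e(6\epsilon)-1\le64(\log k)/\epsilon^2$, and (3.2) completes the proof. □
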